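# Primal Feasible Codes With Asymptotically Minimal Overhead for One-Way Communication Allocation of a Single Resource

Claude

*Autonomous unpublished manuscript*

**Abstract—** A supplier of one resource measures total demand exactly and steers users with strongly concave utilities by broadcasting one symbol per iteration. Demand must never exceed capacity. Let $K=PL/\epsilon\ge2$, where $P$ bounds an optimal price, $L$ is the smoothness of the dual function, and $\epsilon$ is the tolerated unused capacity. Magnússon, Enyioha, Li, and Fischione proved that the worst case requires between $\lceil K\rceil-2$ and $\lceil K\rceil$ bits. This paper strengthens their result to a guarantee for each individual problem. Let $T^\star$ be the least number of iterations in which a deterministic overload-free method with unlimited bandwidth solves the given problem. We construct a one-bit code that needs at most $\min\{\lceil K\rceil,\ T^\star+2\sqrt K+O(\log K)\}$ bits, and we show that no deterministic code improves the constant 2. More generally, the smallest additive overhead over $T^\star$ that a deterministic $q$-ary code can guarantee is $q(K^{1/q}-1)+O(\log K)$, uniformly in $q$. One code attains this for all $\epsilon$ simultaneously. Our codes remember past broadcasts. We show that memoryless one-bit quantizers have overhead linear in $K$.

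## I. INTRODUCTION

Prices allow a supplier to share a resource, such as electric power, among users whose preferences it does not know. The users react to a broadcast price, and the supplier measures the resulting load. Two constraints make this difficult. The channel may carry very few bits, and each trial price is acted upon, so a price that is too low causes an outage.

Overload-free pricing with real-valued broadcasts was studied in [2]. Magnússon, Enyioha, Li, and Fischione [1] introduced one-bit *primal feasible* (PF) codes and determined their worst case complexity to within two bits. They also gave time-varying codes that converge asymptotically. The later paper [3] showed that order $\log(1/\epsilon)$ bits suffice if overloads are tolerated, whereas the worst case error of PF-codes after $b$ bits cannot decay faster than $1/b$. For linearly convergent methods with no feasibility requirement, adaptive quantizers are known to preserve linear convergence [4], [5].

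These guarantees describe the hardest member of a class of problems. The hard problems in [1] are equally slow with unlimited bandwidth, so they do not reveal the cost of quantization. Meanwhile, the time-invariant code of [1] spends about $PL/\epsilon$ bits on some problems that one unquantized step solves. We therefore ask how close a single code can come to the best unquantized method on every problem.

### A. Contributions of This Work

We consider one resource, exact measurements, a noiseless channel, and deterministic codes whose steps may depend on past broadcasts. The *overhead* of a code is the largest number of extra iterations that it needs, over all problems, compared with the fastest unquantized PF method for the same problem. With $K=PL/\epsilon\ge2$, we prove the following.

- A one-bit PF-code keeps the bound $\lceil K\rceil$ of [1, Theorem 3] and has overhead $2\sqrt K+O(\log K)$ (Theorem 3).
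- The optimal overhead with $q$ symbols is $q(K^{1/q}-1)+O(\log K)$ (Theorems 1 and 4). The code attaining it does not use $\epsilon$, so it converges exactly, like the codes of [1, Theorem 4], and it does so at an explicit rate.
- The worst case complexity is exactly $\lceil K\rceil-1$, which is elementary. However, for integer $K\ge3$, every one-bit code attaining it has overhead at least $(K-3)/2$ (Theorem 2). One spare bit thus reduces the overhead from linear to square-root order.
- Memory is necessary. All PF-codes of the memoryless form used in [1] have overhead $\Omega(K)$ (Proposition 2).

Several ingredients have precedents. Rescaling a quantizer from past symbols is classical [6]. A binary PF step resembles a posted price [7], since an offer that is too high wastes the round. Lowering the offer after each refusal appears in [8]. Square-root losses against a drifting value appear in [9]; see also [10] for variation budgets. The exponent $1/q$ is familiar from the egg-dropping puzzle, and integrals measure instance complexity in Lipschitz optimization [11]. Unlike a seller in [7]–[10], our supplier sees the exact value and may encode it in any way. Our lower bounds allow for this, and Theorem 3 exploits it.

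### B. Notation and Definitions

We write $[z]^+=\max\{z,0\}$. For an integer $q\ge2$, let
$$\Phi_q(K)=q\,(K^{1/q}-1).$$
All constants hidden by $O(\cdot)$ are absolute.

## II. PROBLEM FORMULATION AND RELATED BACKGROUND

Subsection II-A recalls the problem of [1] and normalizes it. Subsection II-B defines the codes.

### A. Resource Allocation and Dual Decomposition

A supplier with capacity $C$ serves $N$ users and wishes to solve
$$\max_{x_i\in[m_i,M_i]}\ \sum_{i=1}^N U_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^N x_i\le C.\tag{1}$$
At price $p\ge0$, user $i$ consumes the maximizer $x_i(p)$ of $U_i(x)-px$ on $[m_i,M_i]$. The dual derivative is the unused capacity $D'(p)=C-\sum_i x_i(p)$.

**Assumption 1.** *Each $U_i$ is differentiable and $\mu$-strongly concave, with $U_i'(m_i)\le P$. Moreover, $\sum_i m_i\le C\le\sum_i x_i(0)$.*

Then $D'$ is nondecreasing and $L$-Lipschitz with $L=N/\mu$ [1, Proposition 1]. It is constant on $[P,\infty)$ and has a zero in $[0,P]$. As in [1], the goal is to reach $|D'(p)|\le\epsilon$ while keeping $D'\ge0$ throughout.

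From now on, prices are measured in units of $\epsilon/L$. We put $g(p)=D'(\epsilon p/L)/\epsilon$ and assume $K=PL/\epsilon\ge2$.

**Definition 1.** *An* instance *is a nondecreasing 1-Lipschitz function $g:[0,K]\to\mathbb R$ with $g(0)\le0\le g(K)$. It is* strict *if it is strictly increasing. We set $g(p)=g(K)$ for $p>K$.*

Every instance satisfies $g(p)\le p$. The next result is proved in the Appendix.

**Proposition 1.** *For any $N$, every strict instance arises from a Problem (1) that satisfies Assumption 1 with $\mu=N/L$ and $C=PL$.*

Our upper bounds cover all instances. Our lower bound proofs use only strict instances, so they also apply to codes designed only for Problem (1).

### B. Communication Model: One-Way Communication

In iteration $t=0,1,\dots$, the supplier measures $g(p_t)$ and broadcasts a symbol. The users then compute the common price $p_{t+1}$.

**Definition 2.** *A* $q$-ary code *consists of two deterministic maps. The encoder maps the measurements $g(p_0),\dots,g(p_t)$ to a symbol in $\{0,\dots,q-1\}$. The decoder maps the first $t$ symbols to a price $p_t\ge0$. The code is* primal feasible (PF) *if $g(p_t)\ge0$ for every instance and every $t$.*

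The running time is $T(g)=\inf\{t:g(p_t)\le1\}$. For $q=2$, it equals the number of bits sent. The codes of [1] are the *memoryless* binary codes, for which $p_{t+1}=[p_t-\theta_t(g(p_t))]^+$ with two-valued functions $\theta_t$ fixed in advance.

## III. WHAT DOES QUANTIZATION COST? THE OVERHEAD OF PF-CODES

Subsection III-A identifies the fastest unquantized method and shows how to compare a code with it. Subsection III-B proves the lower bounds.

### A. The Unquantized Benchmark

A code may raise the price, so we follow its running minimum. Let
$$z_t=\min\{K,p_0,\dots,p_t\},\qquad s_t=z_t-z_{t+1}.$$
Then $T(g)$ is also the first time at which $g(z_t)\le1$. The dual gradient map $F(p)=p-g(p)$ is nondecreasing and maps $[0,K]$ into itself. Define
$$T^\star(g)=\min\{t:g(F^t(K))\le1\}\le\lceil K\rceil-1 .$$

The *steep continuation of $g$ below $z$* equals $g$ on $[z,K]$ and has slope 1 on $[0,z]$. It is an instance, and it is strict if $g$ is. The following lemma restates the feasibility arguments of [1, Section III] for our codes.

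**Lemma 1.** *i) A code with $p_0=K$ and $0\le p_t-p_{t+1}\le g(p_t)$ is PF.*

*ii) Every PF-code has $z_0=K$ and $z_{t+1}\ge F(z_t)$. Consequently, $T(g)\ge T^\star(g)$.*

*Proof.* Part i) follows from the Lipschitz property. For ii), the instance $p-K$ forces $p_0\ge K$. The steep continuation of $g$ below $z_t$ produces the same prices $p_0,\dots,p_{t+1}$ as $g$, and it is negative below $F(z_t)$. Hence $z_{t+1}\ge F(z_t)$. Monotonicity of $F$ gives $z_t\ge F^t(K)$. ∎

This proof does not use the size of the alphabet. Thus $T^\star(g)$ is the best running time on $g$ even with unlimited bandwidth.

**Definition 3.** *The* overhead *of a PF-code is $\sup_g\,(T(g)-T^\star(g))$. Its minimum over $q$-ary PF-codes is denoted by $R_q(K)$.*

For $t<T$, define the *waste* of iteration $t$ as the unused fraction of the largest safe step:
$$w_t=1-\frac{s_t}{g(z_t)}\in[0,1],\qquad W=\sum_{t<T}w_t .$$
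The next lemma, proved in the Appendix, shows that waste measures overhead.

**Lemma 2.** *For every PF-code and every instance, $T$ is finite if and only if $W$ is finite. In that case, $|T-T^\star-W|\le\ln K+1$.*

### B. Lower Bounds on PF-Codes

**Theorem 1 (Lower Bound).** *For every $q$-ary PF-code there is a strict instance with*
$$T(g)\ge T^\star(g)+\Phi_q(K)-18\ln K-1 .$$

The $q$ available steps are fixed before the newest measurement is made, and one of them must be safe for the steep continuation. The following lemma finds a gap among the others.

**Lemma 3.** *Let $0<s\le u$ and $\Lambda\ge4$. Suppose that $S\subset[0,\infty)$ has at most $q-1$ elements greater than $u-s$. Then there is $y\in(u-s,u)$ such that every $a\in S\cup\{0\}$ with $a\le y$ satisfies*
$$y-a\ge\Lambda^{1-q}s+(\Lambda-3)(u-y).$$

*Proof.* Write $u=a_0>a_1>\dots>a_{k+1}=u-s$, where $a_1,\dots,a_k$ are the elements of $S\cap(u-s,u)$, so that $k\le q-1$. Put $\delta_j=u-a_j$. If $\delta_{j+1}-\delta_j\le\Lambda^{1-q}s+(\Lambda-3)\delta_j$ for all $0\le j\le k$, then
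$$s=\delta_{k+1}\le\Lambda^{1-q}s\sum_{i=0}^{q-1}(\Lambda-2)^i\le\Lambda^{1-q}s\,(\Lambda-1)^{q-1}<s,$$
which is impossible. Hence some $j$ has $a_j-a_{j+1}>\Lambda^{1-q}s+(\Lambda-3)(u-a_j)$. Take $y\in(a_{j+1},a_j)$ sufficiently close to $a_j$. ∎

*Proof of Theorem 1.* We may assume that $T$ is bounded on strict instances, since otherwise the claim is immediate. Let $\alpha=1/(q-1)$. For $z>0$ and $u>1$, define
$$b(u)=1-u^{-\alpha},\qquad v=z^{1/q}\,b(u)^{1-1/q},\qquad\Lambda=\Big(\frac z{b(u)}\Big)^{1/q}u^{-\alpha}.$$
These quantities satisfy
$$z/u=v\Lambda^{q-1},\qquad v/b(u)=\Lambda u^\alpha.\tag{2}$$

We construct $g$ from right to left while running the code. At stage $t$, it is defined on $[z_t,K]$. Let $y_t=g(z_t)$, and let $v_t,\Lambda_t$ be the values of $v,\Lambda$ at $(z_t,y_t)$.

Start with $y_0=K^{1-1/q}$. Then $\Lambda_0\ge1$ and $K^{1/q}-1\le v_0\le K^{1/q}$. If $v_0\le8$, then $x=(\ln K)/q\le\ln9$, so $\Phi_q(K)=\frac{e^x-1}{x}\ln K\le4\ln K$ and Lemma 1 proves the claim. Assume therefore that $v_0>8$, which implies $8q\le4\ln K$.

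We continue while $v_t>8$, maintaining $y_t>1$, $\Lambda_t\ge1$, and $v_t>4$. By (2), these imply $y_t\le z_t$. The partial function therefore extends with slope 1 to a strict instance.

*Step 1: choosing the next value.* Write $z,u,v,\Lambda$ for $z_t,y_t,v_t,\Lambda_t$. The partial function determines the first $t+1$ symbols, and hence the step $s=s_t\le u$. If $s=0$, we pass to stage $t+1$ with nothing changed. Suppose $s>0$.

The symbols already sent leave a set $S$ of at most $q$ possible values of $s_{t+1}$. The steep continuation has value $u-s$ at $z_{t+1}$, so by Lemma 1 some element of $S$ is at most $u-s$. We choose $y=y_{t+1}$ as follows, writing $r=u/y-1$.

- If $\Lambda\ge4$, take $y$ from Lemma 3. The case $a=0$ gives $(\Lambda-3)r\le1$. For any completion of $g$ we have $s_{t+1}\in S$ and $s_{t+1}\le y$, so $w_{t+1}\ge\Lambda^{1-q}s/u+(\Lambda-3)r$.
- If $\Lambda<4$, take $y=u-s/2$. Then $r\le1$ and $\Lambda^{1-q}s/u\le2r$.

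Interpolate $g$ linearly on $[z_{t+1},z_t]$. Its slope there lies in $(0,1)$. In both cases $r\le1$ and $\Lambda r\le4$. Since $6r\le9\ln(1+r)$ on $[0,1]$, we also have
$$\Lambda^{1-q}\frac su+\Lambda r\le w_{t+1}+6r\le w_{t+1}+9\ln\frac uy.\tag{3}$$

*Step 2: the invariants.* Let $A=s/z$ and $B=(y^{-\alpha}-u^{-\alpha})/b(u)$. By (2) and $\alpha\le1$,
$$vA=\Lambda^{1-q}\frac su\le1,\qquad vB=\Lambda\big((1+r)^\alpha-1\big)\le\alpha\Lambda r\le4.\tag{4}$$
Thus $A,B<1/2$. In particular $1-y^{-\alpha}=(1-B)b(u)>0$, so $y>1$. Moreover,
$$v_{t+1}=v(1-A)^{1/q}(1-B)^{1-1/q}>4,\qquad\Lambda_{t+1}\ge\Lambda(1-A)^{1/q}(u/y)^\alpha.$$
If $\Lambda\ge4$, this gives $\Lambda_{t+1}\ge2$. If $\Lambda<4$, then $z\ge2u$ by (2), so $1-A\ge y/u$ and $\Lambda_{t+1}\ge\Lambda\ge1$.

*Step 3: the decrease of $v$.* Put $\hat A=-\ln(1-A)$ and $\hat B=-\ln(1-B)$. Then $\hat A\le A+A\hat A$, $\hat B\le B+B\hat B$, and $\hat A+(q-1)\hat B=q\ln(v/v_{t+1})$. By (4) and (3),
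$$\begin{aligned}q(v-v_{t+1})&\le v\hat A+(q-1)v\hat B\\&\le vA+(q-1)vB+4q\ln\frac v{v_{t+1}}\\&\le w_{t+1}+9\ln\frac{y_t}{y_{t+1}}+4q\ln\frac{v_t}{v_{t+1}}.\end{aligned}\tag{5}$$
The resulting inequality also holds when $s=0$.

*Step 4: summation.* At stage $t$, the steep continuation has $T>t$. The construction must therefore stop at some stage $n$, with $4<v_n\le8$. Complete $g$ with slope 1 and sum (5) over $t<n$ to get
$$W\ge qv_0-8q-9\ln y_0-4q\ln v_0\ge\Phi_q(K)-17\ln K.$$
Lemma 2 finishes the proof. ∎

We next close the two-bit gap of [1] and show that exact worst case optimality is expensive.

**Theorem 2.** *i) For every $q\ge2$, the minimum of $\sup_gT(g)$ over $q$-ary PF-codes is $\lceil K\rceil-1$.*

*ii) If $K\ge3$ is an integer, every binary PF-code attaining this minimum has overhead at least $(K-3)/2$.*

*Proof.* i) The code of [1, Theorem 3] starts at $K$ and lowers the price by 1 whenever $g(p_t)\ge1$. Since $g(p)\le p$, it has $T\le\lceil K\rceil-1$.

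Conversely, let $\varphi(p)=\min\{p,\,1+\delta(p-1)\}$ for small $\delta>0$. On $\varphi$, a code must reach a price at most 1, and Lemma 1 gives $s_t\le1+\delta K$. Thus $T(\varphi)\ge(K-1)/(1+\delta K)$, which forces $T(\varphi)\ge\lceil K\rceil-1$ for small $\delta$.

ii) Fix $1<\gamma<\gamma'<2$. Let $f(p)=p$ on $[0,\gamma]$, and let $f$ be affine on $[\gamma,K]$ with $f(K)=\gamma'$. For $a\in[2,K]$ and small $\delta$, let $f_a$ equal $f$ on $[a,K]$ and $\max\{f(a)-a+p,\ \varphi(p)\}$ on $[0,a]$. All of these are strict instances.

We claim that $z_t=K-t$ on $f$ for $t\le K-2$. Suppose this holds up to some $t\le K-3$, and put $z=K-t$. The first $t$ symbols leave two candidates for $z_{t+1}$.

The instance $f_{z+1}$ (or $\varphi$, if $t=0$) produces these same $t$ symbols and equals $\varphi$ on $[0,z]$. Feasibility and $T\le K-1$ force
$$z-1-\delta K\le z_{t+1}\le1+(z-2)(1+\delta K)$$
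on this instance. Letting $\delta\to0$ shows that one candidate is exactly $z-1$.

The steep continuation of $f$ below $z+1$ (or $p-K$, if $t=0$) also produces these symbols. It shows that the other candidate is at least $z+1-\gamma'>z-1$.

Suppose the code chooses the latter candidate on $f$. Then it does so on $f_z$ as well. The gradient map of $f_z$ satisfies $F(p)\ge\min\{z-\gamma',\,p-1-\delta K\}$ for $p\le z$. By Lemma 1 and induction,
$$z_{t+1+n}\ge z+1-\gamma'-n(1+\delta K).$$
Taking $n=z-2$ gives $z_{K-1}\ge3-\gamma'-\delta K^2>1$ for small $\delta$. This contradicts $T(f_z)\le K-1$ and proves the claim.

Since $f(2)>1$, we conclude that $T(f)=K-1$. Since $f(p)\ge\min\{p,\gamma\}$, we have $T^\star(f)\le\lceil(K-1)/\gamma\rceil$, which is at most $(K+1)/2$ for $\gamma$ near 2. ∎

The last lower bound explains why our codes use memory.

**Proposition 2.** *For $K\ge20$, every memoryless binary PF-code has overhead at least $K/90-\ln K-2$.*

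*Proof.* Let $n=\lfloor K/10\rfloor-1$, and consider $g_a(p)=\min\{p,\,a+(p-a)/(2K)\}$ for $a\in\{1,3,9\}$. For $t\le n$, Lemma 1 gives $z_t\ge10$ and $z_{t+1}>0$ on each of these instances. Hence $a<g_a(z_t)<a+1/2$.

Let $1\le t\le n$. If $w_{t-1}<1$ and $w_t<1/2$ on $g_a$, then $p_t=z_t$ and $p_{t+1}=z_{t+1}$. So $\theta_t$ takes a value in $(a/2,\,a+1/2)$. The three intervals are disjoint, and $\theta_t$ has only two values. Therefore $w_{t-1}+2w_t\ge1$ on at least one of the instances. Summing over $t$, one instance has $W\ge n/9$. Now apply Lemma 2. ∎

## IV. PF-CODES WITH ASYMPTOTICALLY MINIMAL OVERHEAD

Subsection IV-A gives a binary code that also keeps the worst case bound of [1]. Subsection IV-B gives codes for every alphabet that do not depend on $\epsilon$.

### A. Coding Scheme 1: One Bit per Iteration

To *offer* a step $s$ means the following. If $g(p_t)\ge s$, the supplier sends 1 and the price falls by $s$. Otherwise it sends 0, the price stays, and we call the offer *refused*.

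The code starts at $p_0=K$. It keeps track of its *lead* $\rho=K-p_t-t$ over a code that takes unit steps. An accepted offer adds $s-1$ to the lead, and a refusal subtracts 1. Let $c=K^{-1/2}$.

**Stage I.** While $\rho<1$, run the following round with $\beta=2+\rho+c$.

- If $1<g(p_t)<\beta$, send 1, lower the price by 1, and enter Stage II with $h=1-1/\beta$.
- Otherwise, send 0 and keep the price. In the next iteration, offer $\beta$. If it is refused, enter Stage III.

If a round ends with $\rho\ge1$, enter Stage II with $h=1$.

**Stage II.** While $h>c$, offer the step $1/(1-e)$, where
$$e=\begin{cases}c,&\rho<1\quad\text{(a slow iteration)},\\[2pt](h-c)\dfrac{\rho}{\rho+1},&\rho\ge1\quad\text{(a fast iteration)}.\end{cases}$$
After a refusal, replace $h$ by $e$. Once $h\le c$, enter Stage III.

**Stage III.** Offer the step 1 in every iteration.

The users can follow the stage and all variables from the bits. In Stage I, the first 0 of a round is sent both when $g$ is large and when the accuracy has already been reached. This lets the code build a lead without risk.

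**Theorem 3.** *This binary code is PF, and on every instance*
$$T(g)\le\min\big\{\lceil K\rceil,\ \ T^\star(g)+2\sqrt K+5\log_2K+11\big\}.$$
*The accuracy is retained at all later iterations.*

*Proof.* Each step lies in $[0,g(p_t)]$. So the code is PF by Lemma 1, and $g(p_t)$ is nonincreasing. From now on we consider only iterations $t<T$, in which $g(p_t)>1$. No offer of Stage I or III is then refused.

*Worst case bound.* In Stage I, the lead is nonnegative between rounds and at least $-1$ within a round. In Stage II, it stays nonnegative unless a slow offer is refused. Such a refusal leaves $\rho\ge-1$ and starts Stage III, where the lead is constant. Hence $\rho\ge-1$ throughout. If $T\ge1$, then $p_{T-1}\ge g(p_{T-1})>1$, so $T-1\le K-p_{T-1}+1<K$. Thus $T\le\lceil K\rceil$.

We now bound the waste. Put $\ell=\log_2K$.

*Stage I.* A completed round doubles $\rho+c$, which starts at $c$. There are therefore at most $\ell/2+2$ rounds, with total waste at most $\ell+4$.

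Define $\Psi=(h/c)\max\{1,2-\rho\}$. On entering Stage II,
$$\Psi\le\sqrt K+1.\tag{6}$$
This is clear if $\rho\ge1$. Otherwise, with $\tau=\rho+c$, we have $h=(1+\tau)/(2+\tau)$ and
$$h(2-\rho)\le\frac{(1+\tau)(2-\tau)}{2+\tau}+c\le1+c .$$

*Stage II.* The inequality $1/g(p_t)\ge1-h$ holds on entry and is preserved by every update. Primes denote values after an iteration. An accepted step $s=1/(1-e)$ satisfies
$$w_t\le s(h-e),\qquad\rho'-\rho=se .$$
There are four cases.

(a) *A fast refusal.* Since $\rho(3-\rho)\le\rho+1$,
$$\Psi'=\frac{h-c}{c}\cdot\frac{\rho\max\{1,3-\rho\}}{\rho+1}\le\Psi-1 .$$
Thus $w_t=1\le\Psi-\Psi'$.

(b) *A slow acceptance with $\rho'<1$.* Here $w_t\le sh=(h/c)(\rho'-\rho)=\Psi-\Psi'$.

(c) *Any other slow iteration.* Here $w_t\le1$. The iteration either ends Stage II, or it gives $\rho'\ge1$ and $\Psi'\le\Psi$.

(d) *A fast acceptance.* Here $\Psi'=\Psi$ and $h-e=c+e/\rho$. Using $w_t\le1$ and $\min\{1,x\}\le\log_2(1+x)$ for $x\ge0$, we get
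$$w_t\le cs+\min\Big\{1,\frac{\rho'-\rho}{\rho}\Big\}\le cs+\log_2\frac{\rho'}\rho .$$

By (6), cases (a) and (b) together contribute at most $\sqrt K+1$.

A fast refusal divides $h$ by at least $1+1/\rho$, a factor that is at most 2. Initially $h\le1$, and $h>c$ just before the last fast refusal. Therefore
$$\sum_{\text{fast refusals}}\log_2(1+1/\rho)\le\ell/2+1.\tag{7}$$
Between any two iterations of type (c) there is a fast refusal with $\rho<2$, and its term in (7) exceeds $1/2$. So case (c) occurs at most $\ell+3$ times.

The quantity $\max\{1,\rho\}$ lies in $[1,K]$ and decreases only at fast refusals. There it is divided by
$$\frac{\rho}{\max\{1,\rho-1\}}\le(1+1/\rho)^2 .$$
For $\rho\le2$, this holds because the right side is at least $9/4$. For $\rho\ge2$, it reduces to $\rho^2\ge\rho+1$. By (7), the logarithms in case (d) therefore sum to at most $\ell+2(\ell/2+1)=2\ell+2$.

*Stage III.* Here $s_t=1$ and $w_t\le h\le cs_t$.

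The terms $cs_t$ from Stages II and III sum to at most $cK=\sqrt K$. Altogether $W\le2\sqrt K+4\ell+10$, and Lemma 2 gives the result. ∎

### B. Coding Scheme 2: Any Alphabet and All Accuracies

This code maintains an upper bound $u_t$ on $g(p_t)$, starting from $p_0=u_0=K$. Given a number $\lambda_t\ge1$ known to the users, define the levels
$$a_0=u_t,\qquad a_j=\frac{u_t}{1+\lambda_t^{\,j-q}}\quad(1\le j\le q-1),\qquad a_q=0 .$$
The supplier sends the least $j\in\{0,\dots,q-1\}$ with $g(p_t)\ge a_{j+1}$. Everyone then sets
$$p_{t+1}=p_t-a_{j+1},\qquad u_{t+1}=a_j.\tag{8}$$

**Theorem 4.** *The code (8) is PF, and its prices are nonincreasing.*

*i) If $\lambda_t=\big(1+(K-p_t)/u_t\big)^{1/q}$, then on every instance*
$$T(g)\le T^\star(g)+\Phi_q(K)+3\ln K+3 .$$

*ii) If $\lambda_t=\lambda\ge1$ is constant, then on every instance*
$$T(g)\le(1+\lambda^{1-q})\,T^\star(g)+(\lambda+3)\ln K+2 .$$

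*In the original units, neither code depends on $\epsilon$. Each bound therefore holds simultaneously for all $\epsilon\in(0,PL/2]$.*

*Proof.* By induction, $a_{j+1}\le g(p_t)\le a_j=u_{t+1}$ for the transmitted symbol $j$. So the code is PF by Lemma 1, and $u_n>1$ for every finite $n\le T$. Moreover, $w_t\le1-a_{j+1}/a_j$.

Write $\lambda=\lambda_t$ and $\xi_t=\ln(u_t/u_{t+1})\ge0$, so that $\sum_{t<T}\xi_t\le\ln K$. If $j=0$, then
$$w_t\le\lambda^{1-q}s_t/u_t.\tag{9}$$
If $j\ge1$, put $r=\lambda^{j-q}$, so that $\xi_t=\ln(1+r)\ge r/(1+r)$. For $j<q-1$, we have $w_t\le(\lambda-1)r/(1+\lambda r)$. For $j=q-1$, we have $w_t\le1=(\lambda+1)r/(1+r)$. In both cases,
$$w_t\le(\lambda+1)\xi_t.\tag{10}$$

i) Let $n_t=(K-p_t)/u_t$ and $V(n)=q(1+n)^{1/q}$, so that $V(n_t)=q\lambda_t$. The sequences $n_t$ and $\lambda_t$ are nondecreasing.

If $j=0$, then $n_{t+1}-n_t=s_t/u_t\le1$. Concavity gives $V(n_{t+1})-V(n_t)\ge\lambda_{t+1}^{1-q}s_t/u_t$.

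If $j\ge1$, then $n_{t+1}\ge n_te^{\xi_t}$. For $n\ge n_t$,
$$nV'(n)=(1+n)^{1/q}-(1+n)^{1/q-1}\ge\lambda_t-1 .$$
Hence $V(n_{t+1})-V(n_t)\ge(\lambda_t-1)\xi_t$.

Combining these facts with (9) and (10), every iteration $t<T$ satisfies
$$w_t\le V(n_{t+1})-V(n_t)+\big(\lambda_t^{1-q}-\lambda_{t+1}^{1-q}\big)+2\xi_t .$$
Since $n_0=0$ and $n_t\le K$ for $t\le T$, summation gives
$$W\le q\big((1+K)^{1/q}-1\big)+1+2\ln K\le\Phi_q(K)+2\ln K+2 .$$
Now apply Lemma 2.

ii) Let $\Sigma=\sum_{t<T}s_t/g(p_t)\le K$. By (9), (10), and $u_t\ge g(p_t)$, we have $W\le\lambda^{1-q}\Sigma+(\lambda+1)\ln K$. Thus $T=\Sigma+W$ is finite, and Lemma 2 gives $\Sigma\le T^\star+\ln K+1$. The bound follows.

Finally, rescaling $p$, $u$, $g$, and $K$ by a common factor leaves $\lambda_t$ and the symbols unchanged. In the original units, the code starts from $p_0=u_0=P$ and compares $D'(p_t)/L$ with the levels, so $\epsilon$ does not appear. ∎

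Theorems 1 and 4 determine the optimal overhead up to a logarithmic term.

**Corollary 1.** *For all integers $q\ge2$ and all $K\ge2$,*
$$\Phi_q(K)-18\ln K-1\le R_q(K)\le\Phi_q(K)+3\ln K+3 .$$

In particular, $R_q(K)\sim qK^{1/q}$ as $K\to\infty$ for fixed $q$. Also, $\Phi_q(K)/\ln K=(e^x-1)/x$ with $x=(\ln K)/q$. So the overhead can be kept of order $\log K$ exactly when $q$ is at least of order $\log K$.

## V. NUMERICAL ILLUSTRATION

We evaluate the bounds on the micro grid of [1, Section V]. The figures for our codes are guarantees computed from the theorems; no simulation was run. The example has $N=L=40$, $C=200$, and $P=15$, with demands $x_i(p)=[d_i-p]^+$ for some $d_i\in[5,15]$. For $\epsilon=0.1$, we have $K=6000$.

Consider the unquantized method in the original units. While $D'>100$, each step lowers the price by more than $2.5$, so there are at most 6 such steps. Afterwards at least 7 users have positive demand, so each step multiplies $D'$ by at most $33/40$. Another 36 steps suffice, and hence $T^\star\le42$ for every choice of the $d_i$.

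| One-bit code | Bits to reach $\epsilon=0.1$ |
|---|---|
| Code of [1], guarantee in [1] | $\le6000$ |
| Code of [1], run reported in [1] | $3899$ |
| Theorem 3 | $\le270$ |
| Theorem 4-i) | $\le224$ |
| Theorem 4-ii), $\lambda=1$ | $\le120$ |

## APPENDIX

*Proof of Proposition 1.* In the original units, let $G(p)=\epsilon g(Lp/\epsilon)$ and $x(p)=(PL-G(p))/N$ on $[0,P]$. The function $x$ is nonnegative, strictly decreasing, and $(L/N)$-Lipschitz. Give every user the interval $[m,M]=[x(P),x(0)]$ and a utility with $U'=x^{-1}$. Then $U$ is differentiable and $(N/L)$-strongly concave, $U'(m)=P$, and the demand is $x(p)$. With $C=PL$, we get $D'=G$. Finally, $G(0)\le0\le G(P)$ gives $Nm\le C\le Nx(0)$. ∎

*Proof of Lemma 2.* Let $\Sigma=\sum_{t<T}s_t/g(z_t)\le K$. Then $T=\Sigma+W$, which proves the first claim.

Now let $T$ be finite. If $g(K)\le1$, then $T=T^\star=W=0$. Otherwise, let $a$ be the largest point with $g(a)=1$, and put $I=\int_a^K dp/g(p)$.

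For $t<T$, let $\sigma=z_t-\max\{z_{t+1},a\}$, $y=g(z_t)$, $y'=g(z_t-\sigma)\ge1$, and $\Delta=y-y'$. Then $\Delta\le\sigma\le y$. For $0\le x\le\sigma$, we have $\max\{y-x,\,y'\}\le g(z_t-x)\le y$. Therefore
$$\frac\sigma y\le\int_{z_t-\sigma}^{z_t}\frac{dp}{g(p)}\le\ln\frac y{y'}+\frac{\sigma-\Delta}{y-\Delta}\le\ln\frac y{y'}+\frac\sigma y .$$
The logarithms sum to $\ln g(K)\le\ln K$. We have $\sigma=s_t$ except in the last iteration, where $0\le(s_t-\sigma)/y\le1$. Hence $\Sigma\in[I-\ln K,\ I+1]$.

The same argument applies to the sequence $F^t(K)$, for which the sum equals $T^\star$. Thus $|\Sigma-T^\star|\le\ln K+1$. ∎
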